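# When Is Coordinate Descent Faster? Exact Worst-Case Local Rates for ℓ₁-Regularized Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

Close to the solution of a LASSO problem, cyclic coordinate descent (CD) is usually seen to converge faster than ISTA and FISTA. We determine exactly when sparsity alone guarantees this. The local rate of CD is never worse than that of ISTA if the solution has at most 17 nonzero entries, and it can be worse for every larger support size. The corresponding threshold is 34 for FISTA, and 8 for ISTA with the best constant step. We also find the exact worst-case spectral radius of the Gauss-Seidel iteration over positive definite matrices of order $s$ and condition number at most $\kappa$. For every $s$ and $\kappa$ it is attained by one of $s-1$ explicit real Toeplitz matrices. The worst-case number of passes per digit has order $\kappa^2\log^2(1+\sqrt{s/\kappa})$, and we give the sharp constants when either parameter grows.

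## 1 Introduction

A standard way to fit a sparse linear model is to solve the LASSO problem

$$\min_{\mathbf x\in\mathbb R^n}\ \tfrac12\|A\mathbf x-\mathbf b\|_2^2+\lambda\|\mathbf x\|_1, \tag{1}$$

where $\lambda>0$ and $A$ has full row rank and more columns than rows. Common solvers include iterative shrinkage and thresholding (ISTA), its accelerated form FISTA [Beck and Teboulle, 2009], and cyclic coordinate descent (CD).

It is shown in [Tao *et al.*, 2015] that these methods end in a linear *final regime*. There, ISTA is the Richardson iteration and CD is the Gauss-Seidel iteration for the same linear system, whose order is the support size $s$ of the solution. Viewing the second iteration as a preconditioned form of the first, the authors expect CD to be faster, and their experiments agree. We ask how sparse the solution must be for this to hold for *every* matrix $A$.

Some restriction is needed. Let $\kappa$ be the condition number of the system. The matrix with equal off-diagonal entries can make CD about $s/(2\pi^2)$ times slower than gradient descent [Sun and Ye, 2021]; see also [Lee and Wright, 2019]. For matrices with constant diagonal, the bounds in [Sun and Ye, 2021] give $O(\min\{s\kappa,\kappa^2\log^2s\})$ passes per digit. Logarithmic factors of this kind go back to [Oswald, 1994], where Toeplitz examples show that even optimal relaxation cannot remove the dependence on $\log s$; see also [Oswald and Zhou, 2017].

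Other work concerns different quantities or special matrices. For a given matrix, the contraction of a single pass in the energy norm is described exactly in [Xu and Zikatanov, 2002]. Worst-case bounds for a fixed number of passes are obtained by semidefinite programming in [Kamri *et al.*, 2022; Abbaszadehpeivasti *et al.*, 2022]. CD is compared with ISTA under an isotonicity assumption in [Saha and Tewari, 2010]. To our knowledge, neither the exact worst-case rate for general $s$ and $\kappa$ nor the size at which CD can first lose has been determined. We find both.

Section 2 defines the local rates. Section 3 describes all possible eigenvalues of CD and identifies the worst matrices. Section 4 proves sharp bounds and derives the thresholds 8, 17 and 34. Section 5 gives examples and Section 6 concludes.

## 2 Preliminaries

### 2.1 Rates in the final regime

We assume that (1) has a unique solution $\mathbf x^\star$, with support $\mathcal E$ of size $s$. We also assume strict complementarity: $|A_j^{\mathrm T}(\mathbf b-A\mathbf x^\star)|<\lambda$ for $j\notin\mathcal E$. Uniqueness implies that $H=A_{\mathcal E}^{\mathrm T}A_{\mathcal E}$ is positive definite. Let $\mu$ and $\Lambda$ be its smallest and largest eigenvalues, let $L=\|A^{\mathrm T}A\|_2\ge\Lambda$, and put $\kappa=L/\mu$.

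Write any Hermitian positive definite matrix as $H=T+U+U^*$, with $T$ diagonal and $U$ strictly upper triangular. Its Gauss-Seidel operator is

$$G(H)=-(T+U^*)^{-1}U .$$

By Lemma 4.1, Theorem 4.2 and Lemma 4.3 of [Tao *et al.*, 2015], the CD and ISTA iterates eventually vanish outside $\mathcal E$. Each pass then multiplies the error by $G(H)$ for CD and by $I-H/L$ for ISTA. With $\rho(\cdot)$ denoting the spectral radius, we define

$$\rho_{\rm CD}=\rho(G(H)),\qquad \rho_{\rm ISTA}=1-\frac1\kappa,\qquad \rho_{\rm FISTA}=\sqrt{1-\frac1\kappa},\qquad \rho_{\rm tuned}=\frac{\Lambda-\mu}{\Lambda+\mu}. \tag{2}$$

Here $\rho_{\rm FISTA}$ is the limiting spectral radius of the FISTA operator. Indeed, each eigenvalue $\beta$ of $I-H/L$ contributes the roots of $\gamma^2-(1+\tau)\beta\gamma+\tau\beta$, whose moduli tend to $\sqrt\beta$ as the momentum $\tau$ tends to 1. The rate $\rho_{\rm tuned}=\min_{t>0}\rho(I-tH)$ is that of ISTA with the best constant step for the final regime.

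### 2.2 The worst-case rate

If $s=1$ or $\Lambda=\mu$, then $\rho_{\rm CD}=0$, so we take $s\ge2$ and $\kappa>1$. Let $\mathcal H(s,\kappa)$ be the set of complex Hermitian matrices of order $s$ with spectrum in $[1,\kappa]$. Define

$$R(s,\kappa)=\max_{H\in\mathcal H(s,\kappa)}\rho(G(H)),\qquad N(s,\kappa)=\frac1{1-R(s,\kappa)} .$$

Up to an additive error of at most 1, $N$ is the asymptotic number of passes needed to reduce the error by a factor $e$.

Scaling $H$ does not change $G(H)$, and $\mathcal H(s,\kappa)$ is invariant under permutations of the coordinates. Hence $\rho_{\rm CD}\le R(s,\Lambda/\mu)\le R(s,\kappa)$ for every fixed update order. Replacing $H$ by $\operatorname{diag}(H,1)$ shows that $R$ and $N$ are nondecreasing in $s$.

## 3 The Worst-Case Spectrum of CD

### 3.1 Eigenvalues as polynomial roots

Let $\omega=e^{2\pi i/s}$. For positive weights $w=(w_0,\dots,w_{s-1})$, set

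$$e_k(\zeta)=\frac{\zeta^s-1}{\zeta-\omega^k}=\sum_{t=0}^{s-1}\omega^{kt}\zeta^{s-1-t},\qquad p_w(\zeta)=\sum_{k=0}^{s-1}w_k\,e_k(\zeta).$$

We will use the identity

$$\operatorname{Re}\frac{\zeta}{\zeta-\xi}=\frac12+\frac{|\zeta|^2-|\xi|^2}{2|\zeta-\xi|^2}. \tag{3}$$

All roots of $p_w$ lie in the open unit disk. To see this, note that $p_w(\omega^k)=w_ke_k(\omega^k)\ne0$. At every other point with $|\zeta|\ge1$, the number $\zeta p_w(\zeta)/(\zeta^s-1)$ has positive real part by (3).

The first lemma shows that circulant matrices already produce every possible eigenvalue of CD. Writing a triangular part as a combination of diagonal unitary conjugates is a known way to estimate its norm [Mathias, 1993; Bhatia, 2000]. We apply this idea to the eigenvalue equation, where it loses nothing.

**Lemma 3.1** *A number $\gamma\ne0$ is an eigenvalue of $G(H)$ for some $H\in\mathcal H(s,\kappa)$ if and only if $\gamma=\zeta^s$ and $p_w(\zeta)=0$ for some $\zeta$ and some $w\in[1,\kappa]^s$. In that case one may take the circulant matrix*

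$$H_w=\sum_{k=0}^{s-1} w_k\mathbf f_k\mathbf f_k^*,\qquad \mathbf f_k=s^{-1/2}(\omega^{jk})_{j=0}^{s-1}.$$

**Proof.** Index rows and columns by $0,\dots,s-1$. For $\zeta\ne0$, put $Z=\operatorname{diag}(\zeta^j)$ and $W=\operatorname{diag}(\omega^j)$. Then

$$Z^{-1}\big(\zeta^s(T+U^*)+U\big)Z=\frac{\zeta}{s}\sum_{k=0}^{s-1}e_k(\zeta)\,W^{-k}HW^k, \tag{4}$$

because the $(j,l)$ entry of each side is $\zeta^{s-t}H_{jl}$, where $t\in\{0,\dots,s-1\}$ is the residue of $j-l$ modulo $s$. The left side is singular exactly when $\zeta^s$ is an eigenvalue of $G(H)$.

Suppose that $\mathbf x$ is a unit null vector of (4). The weights $w_k=(W^k\mathbf x)^*H(W^k\mathbf x)$ lie in $[1,\kappa]$, and evaluating the quadratic form of (4) at $\mathbf x$ gives $p_w(\zeta)=0$.

Conversely, let $H=H_w$. Since $W^k\mathbf f_0=\mathbf f_k$, the right side of (4) maps $\mathbf f_0$ to $(\zeta/s)p_w(\zeta)\mathbf f_0$. It is therefore singular when $p_w(\zeta)=0$. □

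### 3.2 The extremal matrices

For $1\le r\le s-1$, let $w^{(r)}$ have entries $\kappa$ for $1\le k\le r$ and entries 1 otherwise. Since $\sum_ke_k(\zeta)=s\zeta^{s-1}$, its polynomial is

$$p_r(\zeta)=s\zeta^{s-1}+(\kappa-1)\sum_{k=1}^r\frac{\zeta^s-1}{\zeta-\omega^k}.$$

Let $\varrho_r$ be the largest modulus of a root of $p_r$. The next lemma is a vertex result of the kind used in robust stability [Kharitonov, 1978], and its first step is a form of the convex direction principle of [Rantzer, 1992]. We give a direct proof.

**Lemma 3.2** *For every $w\in[1,\kappa]^s$, all roots of $p_w$ have modulus at most $\max_r\varrho_r$.*

**Proof.** By compactness, we can choose $w$ and a root $\zeta_0$ of $p_w$ so that $|\zeta_0|$ is as large as possible. We have $|\zeta_0|<1$, and $\zeta_0\neq0$ because $p_1(0)\ne0$.

(a). We claim that every $v\in[1,\kappa]^s$ with $p_v(\zeta_0)=0$ is a vertex of the box. Suppose instead that $1<v_k<\kappa$. Then all roots of $p_v+te_k$ have modulus at most $|\zeta_0|$, for small real $t$ of either sign. The function

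$$g(u)=-\frac{p_v(\zeta_0e^u)}{e_k(\zeta_0e^u)}$$

is analytic near 0 and vanishes there. For small real $t$, every small solution of $g(u)=t$ must satisfy $\operatorname{Re}u\le0$.

If the zero of $g$ has order $j\ge2$, these solutions approach 0 along $2j$ equally spaced directions as $t\to0^\pm$. One direction lies in the open right half plane, which is impossible. So $g(u)=\alpha(u+\beta u^2+\cdots)$ with $\alpha\ne0$, and the solution is

$$u=t/\alpha-\beta t^2/\alpha^2+O(t^3).$$

Since both signs of $t$ are allowed, $\alpha$ is purely imaginary. It follows that $\operatorname{Re}\beta\le0$.

Let $\zeta_1,\dots,\zeta_{s-2}$ be the other roots of $p_v$. The logarithmic derivative of $g(u)/u$ at 0 is

$$\beta=\frac12+\sum_{j=1}^{s-2}\frac{\zeta_0}{\zeta_0-\zeta_j}-\sum_{l\ne k}\frac{\zeta_0}{\zeta_0-\omega^l}.$$

As $|\zeta_j|\le|\zeta_0|<1$, identity (3) gives $\operatorname{Re}\beta>\frac12+\frac{s-2}2-\frac{s-1}2=0$. This contradiction proves the claim.

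(b). The convex set $V=\{p_v(\zeta_0):v\in[1,\kappa]^s\}\subset\mathbb C$ contains 0. Its relative interior is the image of the open box, which does not contain 0 by (a). Hence some nonzero real-linear functional $\ell$ is nonnegative on $V$. The vector $w$ minimizes $\sum_kv_k\ell(e_k(\zeta_0))$ over the box. Therefore $w_k=\kappa$ if $\ell(e_k(\zeta_0))<0$, and $w_k=1$ if $\ell(e_k(\zeta_0))>0$.

The points $e_k(\zeta_0)$ are the images of the $\omega^k$ under a Möbius map whose pole is not on the unit circle. They thus lie on a circle, in cyclic order. The line $\ell=0$ meets this circle in at most two points, and $w$ is a vertex by (a). So the indices with $w_k=\kappa$ are cyclically consecutive. A constant $w$ gives only the root 0, so $w$ is a cyclic shift of some $w^{(r)}$.

Finally, $e_k(\omega^{-1}\zeta)=\omega e_{k+1}(\zeta)$, so a cyclic shift of the weights only rotates the roots. Thus $|\zeta_0|=\varrho_r$. □

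Define real symmetric Toeplitz matrices by

$$H_r=I+(\kappa-1)\Pi_r,\qquad (\Pi_r)_{jl}=\frac{\sin(\pi r(j-l)/s)}{s\sin(\pi(j-l)/s)},\qquad(\Pi_r)_{jj}=\frac rs. \tag{5}$$

**Theorem 3.3** *For all $s\ge2$ and $\kappa>1$, the matrices $H_r$ belong to $\mathcal H(s,\kappa)$, and*

$$R(s,\kappa)=\max_{1\le r\le s-1}\rho(G(H_r))=\max_{1\le r\le s-1}\varrho_r^{\,s}.$$

*In particular, real and complex matrices have the same worst case.*

**Proof.** The $(j,l)$ entry of $\sum_{k=1}^r\mathbf f_k\mathbf f_k^*$ is $e^{i\pi(r+1)(j-l)/s}(\Pi_r)_{jl}$. Hence $\Pi_r$ is an orthogonal projection of rank $r$, and $H_r$ is conjugate to $H_{w^{(r)}}$ by a diagonal unitary matrix. The same conjugation relates their Gauss-Seidel operators. Lemma 3.1 now gives $R(s,\kappa)\ge\rho(G(H_r))\ge\varrho_r^s$. Lemmas 3.1 and 3.2 together give $R(s,\kappa)\le\max_r\varrho_r^s$. □

Remark: identity (4) also holds for a matrix with $s$ diagonal blocks, if $Z$ and $W$ act as scalars on each block. So $R(s,\kappa)$ is also the exact worst-case rate of block Gauss-Seidel with $s$ blocks of any sizes.

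## 4 Comparison with ISTA and FISTA

### 4.1 Two estimates

For integers $0\le r\le s/2$, put

$$C_r=\sum_{k=1}^r\cot\frac{\pi k}s .$$

Note that $C_r\le s\eta_r/\pi$, where $\eta_r=\sum_{k=1}^r1/k$. Let $\Phi$ be the piecewise linear function on $[0,1]$ with node values $\Phi(r/s)=C_{\min(r,s-r)}/s$ for $r=0,\dots,s$.

All our upper bounds come from the following lemma. Its starting point, (7) below, is a classical type of interpolation formula for conjugate trigonometric polynomials.

**Lemma 4.1** *Let $B=T_B+U_B+U_B^*$ be Hermitian of order $s$ with $0\preceq B\preceq I$, and let $\mathbf x$ be a unit vector. Put*

$$d=\mathbf x^*T_B\mathbf x,\qquad h=\mathbf x^*B\mathbf x,\qquad q=-2\operatorname{Im}(\mathbf x^*U_B\mathbf x).$$

*Then $d,h\in[0,1]$ and $|q|\le\Phi(d)+\sqrt{h(1-h)}$.*

**Proof.** Complex conjugation of $B$ and $\mathbf x$ reverses the sign of $q$, so it suffices to bound $q$ from above. Let $\mathbf x_\theta=(e^{ij\theta}x_j)_j$ and

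$$v(\theta)=\mathbf x_\theta^*B\mathbf x_\theta=\sum_{|l|<s}c_le^{il\theta}.$$

Then $0\le v\le1$, $c_0=d$, $v(0)=h$ and $q=i\sum_l\operatorname{sign}(l)c_l$. In particular $d,h\in[0,1]$.

Fix $\varphi\in(0,\pi)$. For $k=1,\dots,s$, set $\theta_k=2(\pi k-\varphi)/s$, $z_k=e^{i\theta_k}$ and $t_k=\cot(\theta_k/2)$. With $\sigma=z_k^s=e^{-2i\varphi}$ we have

$$t_k=i+\frac{2i}{\sigma-1}(1+z_k+\dots+z_k^{s-1}).$$

Multiplying by $z_k^l$ and averaging over $k$ gives

$$\frac1s\sum_kt_kz_k^l=i\operatorname{sign}(l)-\cot\varphi\qquad(|l|<s), \tag{6}$$

where the case $l<0$ follows by conjugation. Consequently

$$q=h\cot\varphi+\frac1s\sum_kt_kv(\theta_k),\qquad d=\frac1s\sum_kv(\theta_k). \tag{7}$$

Let $S_r(\varphi)=\frac1s\sum_{k\le r}t_k$. The $t_k$ decrease and $0\le v(\theta_k)\le1$. So $\frac1s\sum_kt_kv(\theta_k)$ is at most the value at $d$ of the piecewise linear function through the points $(r/s,S_r(\varphi))$. We claim that

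$$S_r(\varphi)\le\Phi(r/s)+\tfrac12\tan(\varphi/2)\qquad(0\le r\le s). \tag{8}$$

Given (8), and writing $y=\tan(\varphi/2)$, we obtain

$$q\le\Phi(d)+h\cot\varphi+\frac y2=\Phi(d)+\frac12\Big(\frac hy+(1-h)y\Big).$$

Taking the infimum over $y>0$ proves the lemma.

It remains to prove (8), which is clear for $r=0$. Let $1\le r\le s/2$, and put

$$f(t)=\Big(2r\sin\frac t{2r}\Big)^{-2},\qquad J_k=\int_{\pi k-\varphi}^{\pi k}f(t)\,dt .$$

Since $(\sin t)/t$ decreases on $(0,\pi/2]$,

$$S_r(\varphi)-\frac{C_r}s=\sum_{k=1}^r\int_{\pi k-\varphi}^{\pi k}\frac{dt}{s^2\sin^2(t/s)}\le\sum_{k=1}^rJ_k .$$

The function $f$ decreases on $(0,\pi r]$ and is symmetric about $\pi r$. For even $k\le r$, this gives

$$J_k\le\int_{\pi(k-1)}^{\pi(k-1)+\varphi}f(t)\,dt=J_{2r+1-k}.$$

These indices $2r+1-k$ are distinct odd numbers in $(r,2r)$. Hence

$$\sum_{k=1}^rJ_k\le\sum_{j=1}^rJ_{2j-1}=\frac1{2r}\sum_{j=1}^r\Big(\cot\frac{\pi j-(\pi+\varphi)/2}{r}-\cot\frac{\pi j-\pi/2}{r}\Big)=\tfrac12\tan\frac\varphi2 .$$

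The last step is (6) with $l=0$ and $r$ in place of $s$, at the angles $(\pi+\varphi)/2$ and $\pi/2$.

For $r>s/2$, use $t_k(\varphi)=-t_{s+1-k}(\pi-\varphi)$, identity (6) and the cases already proved:

$$S_r(\varphi)=S_{s-r}(\pi-\varphi)-\cot\varphi\le\Phi(r/s)+\tfrac12\cot\frac\varphi2-\cot\varphi=\Phi(r/s)+\tfrac12\tan\frac\varphi2 .\qquad\square$$

To apply the lemma to $H\in\mathcal H(s,\kappa)$, put $\varepsilon=1/(\kappa-1)$ and $B=\varepsilon(H-I)$. Let $\mathbf x$ be a unit eigenvector of $G(H)$ with eigenvalue $\gamma$. As in the classical convergence proof for Gauss-Seidel, the equation $\mathbf x^*(\gamma(T+U^*)+U)\mathbf x=0$ yields

$$|\gamma|^2=\frac{(d-h)^2+q^2}{(d+h+2\varepsilon)^2+q^2}. \tag{9}$$

Our lower bounds come from locating one root of $p_r$. Write $N_r=1/(1-\rho(G(H_r)))$, so that $N_r\le N(s,\kappa)$.

**Lemma 4.2** *For $1\le r\le s/2$, let $M=s-1+(\kappa-1)(r+iC_r)$ and $\delta=\kappa s^2/|M|$. If $|M|\ge2s\sqrt\kappa$, then $\delta\le|M|/4$ and*

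$$N_r\ge\frac{(|M|-\delta)^2}{2s(\operatorname{Re}M+\delta)} .$$

**Proof.** The bound on $\delta$ is immediate. Let $w=w^{(r)}$ and $y_k=\cot(\pi k/s)$ for $1\le k<s$. We use the standard facts

$$|y_k|\le \frac s\pi,\qquad\sum_ky_k=0,\qquad\sum_k(1+y_k^2)=\frac{s^2-1}3 .$$

In particular $M=\sum_{k\ge1}w_k(1+iy_k)$. The substitution $\zeta=(\nu-1)/(\nu+1)$ turns $\sum_{k\ge0}w_k/(\zeta-\omega^k)=0$ into $\sum_{k\ge1}w_k(1+iy_k)/(\nu-iy_k)=1$. After multiplication by $\nu$, this reads

$$\nu-M=E(\nu),\qquad E(\nu)=\sum_{k=1}^{s-1}\frac{w_k(1+iy_k)\,iy_k}{\nu-iy_k}.$$

On the disk $|\nu-M|\le\delta$ we have $|\nu|\ge\frac34|M|\ge3$ and $|\nu-iy_k|\ge(\frac34-\frac1{2\pi})|M|>\frac12|M|$. So $E$ is analytic there, with $|E|\le2\delta/3$. By Rouché's theorem, the equation has a solution $\nu$ in the disk.

The corresponding $\zeta$ is a root of $p_r$. Thus $|\zeta|<1$, which means $\operatorname{Re}\nu>0$. Bernoulli's inequality now gives

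$$\frac1{N_r}\le1-|\zeta|^s\le\frac s2(1-|\zeta|^2)=\frac{2s\operatorname{Re}\nu}{|\nu+1|^2}\le\frac{2s(\operatorname{Re}M+\delta)}{(|M|-\delta)^2}.\qquad\square$$

### 4.2 The sharp constant and the three thresholds

Define

$$a_{s,r}=\frac{r^2+C_r^2}{rs},\qquad a_s=\max_{1\le r\le s/2}a_{s,r}.$$

**Theorem 4.3** *For all $s\ge2$ and $\kappa>1$,*

$$N(s,\kappa)\le1+\tfrac12\max\{1,a_s\}\,(\kappa-1). \tag{10}$$

*For each $r\le s/2$ we have $\liminf_{\kappa\to\infty}N_r/\kappa\ge a_{s,r}/2$. Hence, whenever $a_s\ge1$, the constant in (10) is best possible and $N(s,\kappa)/\kappa\to a_s/2$ as $\kappa\to\infty$.*

**Proof.** Put $a=\max\{1,a_s\}$ and $K(t)=\sqrt{t(a-t)}$. The definition of $a_s$ gives $\Phi(r/s)\le K(r/s)$ for $r\le s/2$. The same holds for $r>s/2$, because $a\ge1$ implies $K(1-t)\le K(t)$ on $[\frac12,1]$. Since $K$ is concave, $\Phi\le K$ on $[0,1]$. Lemma 4.1 therefore gives $|q|\le K(d)+K(h)$.

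Let $P=1+2\varepsilon/a$. By factoring and the Cauchy-Schwarz inequality,

$$\begin{aligned}(d+h+2\varepsilon)^2-P^2(d-h)^2&=\big[(P+1)d+(P-1)(a-h)\big]\big[(P-1)(a-d)+(P+1)h\big]\\&\ge(P^2-1)\big(K(d)+K(h)\big)^2\\&\ge(P^2-1)q^2 .\end{aligned}$$

By (9), this says that $|\gamma|\le1/P$. So $N\le P/(P-1)$, which is (10).

For the lower bound, fix $s$ and $r$ and let $\kappa\to\infty$ in Lemma 4.2. Then $M/\kappa\to r+iC_r$ and $\delta$ stays bounded. □

**Lemma 4.4**

(a). *$a_s=\frac{9}{8\pi^2}s+O(1)$.*

(b). *$a_8<1$, $a_{17}<2$ and $a_{34}<4$.*

(c). *$a_{s,2}>1$ for $s\ge9$, $a_{s,2}>2$ for $s\ge18$, and $a_{s,2}>4$ for $s\ge35$.*

**Proof.** (a). From $C_r\le s\eta_r/\pi$ we get

$$a_{s,r}\le\frac rs+\frac s{\pi^2}\cdot\frac{\eta_r^2}r. \tag{11}$$

The first values of $\eta_r^2/r$ are $1,\frac98,\frac{121}{108},\frac{625}{576}$. For $r\ge4$ we have $\eta_r>2$, so $(\eta_{r+1}/\eta_r)^2\le(1+\frac1{2r+2})^2\le1+\frac1r$ and the sequence keeps decreasing. Its maximum is thus $\frac98$. The matching lower bound follows from $C_2=\frac{3s}{2\pi}+O(1/s)$.

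(b). The inequality $a_{s,r}<a$ is equivalent to $C_r^2<r(as-r)$. Table 1 checks this for $s=8$ and $s=17$. For $s=34$ and $r=1,\dots,5$, (11) gives the upper bounds $3.48,\ 3.94,\ 3.95,\ 3.86,\ 3.74$. For $6\le r\le17$ it gives $\frac12+34\eta_6^2/(6\pi^2)<3.95$.

| $r$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| $C_r^2$ for $s=8$ | 5.9 | 11.7 | 14.7 | 14.7 | | | | |
| $r(8-r)$ | 7 | 12 | 15 | 16 | | | | |
| $C_r^2$ for $s=17$ | 28.7 | 62.9 | 91.2 | 113.3 | 130.0 | 141.6 | 148.4 | 150.7 |
| $r(34-r)$ | 33 | 64 | 93 | 120 | 145 | 168 | 189 | 208 |

Table 1: Values of $C_r^2$, rounded up, and the bounds they must satisfy.

(c). The inequality $a_{s,2}>a$ is equivalent to $C_2^2>2as-4$. Direct evaluation gives:

- for $s=9$, $C_2>3.939$ and $C_2^2>15.5>14$;
- for $s=18$, $C_2>8.418$ and $C_2^2>70.8>68$;
- for $s=35$, $C_2>16.621$ and $C_2^2>276.2>276$.

It remains to see that $a_{s,2}$ increases for $s\ge9$. Since $t\cot t$ decreases, $C_2/s$ increases with $s$. Fix $s_0\ge9$ and let $c$ be the value of $C_2/s$ at $s_0$. For $s\ge s_0$ we have $a_{s,2}\ge2/s+c^2s/2$, with equality at $s_0$. The right side increases for $s\geq s_0$ because $cs_0>2$. □

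We can now answer the question of the introduction.

**Theorem 4.5** *Suppose that (1) has a unique, strictly complementary solution with $s$ nonzero entries. Then, for any fixed update order:*

(a). *If $s\le8$, then $\rho_{\rm CD}\le\rho_{\rm tuned}$.*

(b). *If $s\le17$, then $\rho_{\rm CD}\le\rho_{\rm ISTA}$.*

(c). *If $s\le34$, then $\rho_{\rm CD}\le\rho_{\rm FISTA}$.*

*Each conclusion fails for every larger $s$, on a real instance in which all columns of $A$ have the same norm.*

**Proof.** For the three competing rates in (2), the quantity $1/(1-\rho)$ equals, respectively,

$$1+\tfrac12(\Lambda/\mu-1),\qquad \kappa,\qquad\kappa+\sqrt{\kappa(\kappa-1)}\in[2\kappa-1,2\kappa]. \tag{12}$$

Theorem 4.3 and Lemma 4.4(b) give

$$N(8,\Lambda/\mu)\le1+\tfrac12(\Lambda/\mu-1),\qquad N(17,\kappa)\le\kappa,\qquad N(34,\kappa)\le2\kappa-1 .$$

Since $N$ is nondecreasing in $s$, parts (a), (b) and (c) follow.

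For the counterexamples, let $s\ge9$, $\kappa\ge3$ and $H=H_2$. Every diagonal entry of $H$ equals $t=1+2(\kappa-1)/s$, and $t\le\kappa-1$. Let $\mathbf 1$ be the vector of ones. The kernel of $\Pi_2$ has dimension $s-2$, so it contains a real vector $\mathbf z$ orthogonal to $H^{-1/2}\mathbf 1$ with $\|\mathbf z\|_2^2=t$. Set

$$A=[\,H^{1/2},\ \mathbf z\,],\qquad\mathbf b=H^{1/2}\mathbf 1+\lambda H^{-1/2}\mathbf 1 .$$

This $A$ has full row rank, and every column has squared norm $t$. At $\mathbf x^\star=(\mathbf 1,0)$ we have $A^{\mathrm T}(\mathbf b-A\mathbf x^\star)=\lambda(\mathbf 1,0)$, so $\mathbf x^\star$ is a strictly complementary solution. All solutions of (1) share the same residual, so all have last coordinate zero. As $H^{1/2}$ is invertible, the solution is unique.

Here $\mu=1$, $\Lambda=\kappa$ and $L=\|H+\mathbf z\mathbf z^{\mathrm T}\|_2=\max\{\kappa,1+t\}=\kappa$. Divided by $\kappa$, the three quantities in (12) tend to $\frac12$, 1 and 2 as $\kappa\to\infty$. For CD, the corresponding lower limit is at least $a_{s,2}/2$ by Theorem 4.3. By Lemma 4.4(c), CD is therefore strictly slower for all large $\kappa$ when $s\ge9$, $s\ge18$ and $s\ge35$, respectively. □

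For $s\ge18$, the same construction applies to the $H_r$ that attains $a_s$, once $\kappa\geq3$. Together with (10), it determines the largest possible slowdown over all instances with support size $s$:

$$\sup\frac{1-\rho_{\rm ISTA}}{1-\rho_{\rm CD}}=\frac{a_s}2=\frac{9s}{16\pi^2}+O(1). \tag{13}$$

Remark: for a positive diagonal matrix $\Delta$, the operators $G(H)$ and $G(\Delta^{1/2}H\Delta^{1/2})$ are similar. The bound behind part (a) thus gives $\rho(G(H))\le\rho(I-\Delta H)$ for every positive definite $H$ of order at most 8 and every such $\Delta$. In particular, Gauss-Seidel is never slower than Jacobi, damped or not, in these orders. No sign condition on the entries is needed.

### 4.3 Large supports

When $s$ is much larger than $\kappa$, the bound (10) is no longer tight. The same two lemmas determine the behavior in the whole range.

**Theorem 4.6**

(a). *There is an absolute constant $c>0$ such that, for all $s\ge2$ and $\kappa\ge2$,*

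$$c\,Q\le N(s,\kappa)\le11\,Q,\qquad Q=\kappa^2\log^2\!\big(1+\sqrt{s/\kappa}\big).$$

(b). *For fixed $\kappa>1$ and $s\to\infty$,*

$$N(s,\kappa)\sim\frac{(\kappa-1)^2}{2\pi^2}\log^2s .$$

**Proof.** We begin with the upper bounds. The ratio of $d+\varepsilon$ to $h+\varepsilon$ lies in $[1/\kappa,\kappa]$, so (9) gives

$$\frac1{1-|\gamma|}\le\frac2{1-|\gamma|^2}=\frac{(d+h+2\varepsilon)^2+q^2}{2(d+\varepsilon)(h+\varepsilon)}\le2\kappa+\frac{q^2}{2(d+\varepsilon)(h+\varepsilon)}. \tag{14}$$

Lemma 4.1 gives $|q|\le(1+\log s)/\pi+\frac12$. The last denominator in (14) is at least $2\varepsilon^2$, and the upper bound in (b) follows.

For (a), the node values satisfy $\Phi(r/s)\le\eta_r/\pi\le\log(1+r)$. By concavity,

$$\Phi(d)\le\log(1+sd)\le2\log(1+\sqrt{sd}).$$

Put $Y=\log(1+\sqrt{s\varepsilon})$. Since $\log(1+t)$ increases and $\log(1+t)/t$ decreases, $\Phi(d)^2\le4Y^2\max\{1,d/\varepsilon\}$. Lemma 4.1 then gives $q^2\le2h+8Y^2(d+\varepsilon)/\varepsilon$. By (14),

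$$N\le2\kappa+\frac1\varepsilon+\frac{4Y^2}{\varepsilon^2}\le3\kappa+4Q\le11Q .$$

Here we used that $t\log(1+\sqrt{s/t})$ increases in $t$, and that $Q\ge\kappa\log^22$.

For the lower bound in (b), apply Lemma 4.2 with $r=\lfloor s/\log s\rfloor$. Then

$$|M|\sim\frac{\kappa-1}\pi\,s\log s,\qquad\operatorname{Re}M\sim s,\qquad\delta=o(s),$$

which gives the stated constant.

For the lower bound in (a), note first that for $s=2$ the root of $p_1$ is $(\kappa-1)/(\kappa+1)$. Hence

$$N(s,\kappa)\ge N(2,\kappa)=\frac{(\kappa+1)^2}{4\kappa}\ge\frac\kappa4 .$$

Since $Q\le s\kappa$, this settles $s\le3$.

For $s\ge4$, take $r=\lceil s/(4\kappa)\rceil$, so that $r\le s/4$ and $s\le4\kappa r$. For $k\le s/4$ we have $\cot(\pi k/s)\ge s/(4k)$. The quantities in Lemma 4.2 therefore satisfy

$$|M|\ge\tfrac18\kappa s\log(1+r),\qquad\operatorname{Re}M\le5\kappa r,\qquad\delta\le12s\le48\kappa r .$$

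If $|M|\ge2s\sqrt\kappa$, that lemma gives $N\ge|M|^2/(200s\kappa r)$. Otherwise the same inequality holds because its right side is less than $\kappa/4$. In both cases

$$N\ge c'\,\frac{\kappa s\log^2(1+r)}r$$

with an absolute constant $c'>0$. If $s\le4\kappa$, then $r=1$ and the claim follows from $Q\le s\kappa$. If $s>4\kappa$, it follows from $s/r\ge2\kappa$ and $1+\sqrt{s/\kappa}\le1+2\sqrt r\le(1+r)^2$. □

## 5 Numerical Examples

The following values are evaluations of the formulas above.

(a). For $s=3$, after rotating their roots, the two polynomials of Theorem 3.3 are

$$(\kappa+2)\zeta^2+(\kappa-1)(\zeta+1)\qquad\text{and}\qquad(2\kappa+1)\zeta^2-(\kappa-1)(\zeta+1).$$

At $\kappa=4$ they give $R(3,4)=((1+\sqrt{13})/6)^3\approx0.452$. With $\Lambda=L$, the rates of tuned ISTA, ISTA and FISTA are $0.6$, $0.75$ and about $0.866$.

(b). The smallest counterexample to $\rho_{\rm CD}\le\rho_{\rm ISTA}$ in Theorem 4.5 has $s=18$, large $\kappa$, and

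$$H_{jl}=I_{jl}+\frac{\kappa-1}9\cos\frac{\pi(j-l)}{18}.$$

Here $a_{18,2}/2\approx1.04$. The rank-two part is the Gram matrix of equally spaced directions in the plane. It appears in [Oswald and Zhou, 2017] as a singular example, for which the error is measured on its range. In our example the slow eigenvector comes from its kernel.

(c). The example of [Sun and Ye, 2021] is a multiple of $H_1$, for which $a_{s,1}/2\sim s/(2\pi^2)$. By (13), its constant falls short of the true worst case by a factor of $9/8$.

(d). Table 1 of [Tao *et al.*, 2015] lists the support sizes 7, 10, 14 and 25. At the first three sizes, no design matrix can give ISTA a better local rate than CD, while at the fourth some can. At all four sizes, no design matrix can give FISTA a better local rate than CD.

## 6 Conclusion

We reduced the eigenvalues of CD in its final regime to the roots of a family of polynomials, and showed that $s-1$ members of the family determine the worst case. This gives the exact worst-case Gauss-Seidel rate for every order and condition number. It also shows that the local advantage of CD is guaranteed up to support size 8 against tuned ISTA, 17 against ISTA and 34 against FISTA, and for no larger size.

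These results compare asymptotic rates per pass. They do not bound the time needed to reach the final regime. They also do not cover ADMM, whose local rate depends on its penalty parameter and on the inactive columns.

## References

[Abbaszadehpeivasti *et al.*, 2022] H. Abbaszadehpeivasti, E. de Klerk, and M. Zamani. Convergence rate analysis of randomized and cyclic coordinate descent for convex optimization through semidefinite programming. arXiv:2212.12384, 2022.

[Beck and Teboulle, 2009] A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sciences*, 2(1):183–202, 2009.

[Bhatia, 2000] R. Bhatia. Pinching, trimming, truncating, and averaging of matrices. *Amer. Math. Monthly*, 107(7):602–608, 2000.

[Kamri *et al.*, 2022] Y. Kamri, J. M. Hendrickx, and F. Glineur. On the worst-case analysis of cyclic coordinate-wise algorithms on smooth convex functions. arXiv:2211.17018, 2022.

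[Kharitonov, 1978] V. L. Kharitonov. Asymptotic stability of an equilibrium position of a family of systems of linear differential equations. *Differentsial'nye Uravneniya*, 14:2086–2088, 1978.

[Lee and Wright, 2019] C.-P. Lee and S. J. Wright. Random permutations fix a worst case for cyclic coordinate descent. *IMA J. Numer. Anal.*, 39(3):1246–1275, 2019.

[Mathias, 1993] R. Mathias. The Hadamard operator norm of a circulant and applications. *SIAM J. Matrix Anal. Appl.*, 14(4):1152–1167, 1993.

[Oswald, 1994] P. Oswald. On the convergence rate of SOR: A worst case estimate. *Computing*, 52(3):245–255, 1994.

[Oswald and Zhou, 2017] P. Oswald and W. Zhou. Random reordering in SOR-type methods. *Numer. Math.*, 135:1207–1220, 2017. arXiv:1510.04727.

[Rantzer, 1992] A. Rantzer. Stability conditions for polytopes of polynomials. *IEEE Trans. Automatic Control*, 37(1):79–89, 1992.

[Saha and Tewari, 2010] A. Saha and A. Tewari. On the finite time convergence of cyclic coordinate descent methods. arXiv:1005.2146, 2010.

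[Sun and Ye, 2021] R. Sun and Y. Ye. Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version. *Mathematical Programming*, 185:487–520, 2021. arXiv:1604.07130.

[Tao *et al.*, 2015] S. Tao, D. Boley, and S. Zhang. Convergence of common proximal methods for ℓ₁-regularized least squares. In *IJCAI*, 2015.

[Xu and Zikatanov, 2002] J. Xu and L. Zikatanov. The method of alternating projections and the method of subspace corrections in Hilbert space. *J. Amer. Math. Soc.*, 15(3):573–597, 2002.
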